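\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hamm}{\mathrm{Hamm}(\widehat\Pi,\Pi)}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\eps}{\epsilon}
\title{The exact Hamming error of SCORE\\ for weak signals and heterogeneous degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
SCORE is a spectral method for community detection in networks with heterogeneous degrees. Jin, Ke and Luo bounded its Hamming error by an exponential with an unspecified constant, under a signal condition of the order that already gives perfect clustering.

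We first prove an exponential rate for the same algorithm under a weaker condition. The factors $\sqrt{\log n}$ and $\tmax/\theta_{\min}$ no longer multiply the noise level, and for fixed $K$ the remaining dependence on the largest degree cannot be improved.

We then determine the error for weak signals up to a factor $1+o(1)$, node by node, together with the probability of perfect clustering. The result allows unbounded degree heterogeneity and holds from small constant error rates to perfect clustering. It shows that SCORE displaces hubs systematically: there are networks in which its only mistakes are on the nodes of highest degree.
\end{abstract}

\section{Introduction}
Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, without loops. The nodes are divided into communities ${\cal C}_1,\ldots,{\cal C}_K$, where $K\ge2$ is known, and the task is to recover the label $\ell_i$ of every node $i$ from $A$. Two things make this hard in practice: the degrees may differ by orders of magnitude, and the communities may differ only slightly from each other. We study how often a standard spectral method errs when both difficulties are present.

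\subsection{The degree-corrected block model (DCBM)}
Let $\pi_i=e_{\ell_i}$, $\Pi=[\pi_1,\ldots,\pi_n]'$ and $\Theta=\diag(\theta_1,\ldots,\theta_n)$ with $\theta_i>0$. Let $P$ be a symmetric nonnegative $K\times K$ matrix with unit diagonal. In the DCBM \cite{KN}, the $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $\Omega_{ij}$, where $\Omega=\Theta\Pi P\Pi'\Theta$. Thus
\[
A=\Omega-\diag(\Omega)+W,\qquad W=A-\E A .
\]
Let $\lambda_1,\ldots,\lambda_K$ be the nonzero eigenvalues of $\Omega$ in decreasing order of magnitude, with unit eigenvectors $\xi_1,\ldots,\xi_K$. As in \cite{JKL}, we call $|\lambda_K|/\sqrt{\lambda_1}$ the signal-to-noise ratio (SNR).

\subsection{The orthodox SCORE}
The algorithm is due to Jin \cite{Jin}.
\begin{itemize}
\item Compute the $K$ eigenpairs $(\hat\lambda_k,\hat\xi_k)$ of $A$ with the largest $|\hat\lambda_k|$, where $\hat\lambda_1$ is the Perron eigenvalue.
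\item Form $\hat r_i=(\hat\xi_k(i)/\hat\xi_1(i))_{2\le k\le K}$, with $\hat r_i=0$ if $\hat\xi_1(i)=0$. Optionally, clip each entry to $[-T,T]$.
\item Apply $k$-means with $K$ centers to $\hat r_1,\ldots,\hat r_n$.
\end{itemize}
The default is $T=\infty$, and $k$-means refers to a global minimizer. The output is $\widehat\Pi=[\hat\pi_1,\ldots,\hat\pi_n]'$, with columns permuted to match $\Pi$ best, and $\Hamm=n^{-1}\sum_i1\{\hat\pi_i\ne\pi_i\}$.

\subsection{Contribution of this paper}
The main theorem of Jin, Ke and Luo \cite[Theorem 2.1]{JKL} assumes the regularity conditions \eqref{c1}--\eqref{c3} below and
\begin{equation}\label{old}
s_n:=\frac{\theta_{\min}}{\tmax}\cdot\frac{\|\theta\|}{\sqrt{\tmax\|\theta\|_1}}\cdot\frac{|\lambda_K|}{\sqrt{\lambda_1}}\ \ge\ CK^4\sqrt{\log n}.
\end{equation}
Its conclusion is that, for some $a_2>0$,
\begin{equation}\label{oldrate}
\E[\Hamm]\le\frac{2K}n\sum_{i=1}^n\exp\Bigl(-a_2\theta_i\min\Bigl\{\frac{\lambda_K^2\|\theta\|^2}{K^2\lambda_1\|\theta\|_3^3},\frac{|\lambda_K|\,\|\theta\|}{K\sqrt{\lambda_1}\,\tmax}\Bigr\}\Bigr)+o(n^{-3}).
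\end{equation}
By their Theorem 2.2, condition \eqref{old} with a large constant gives perfect clustering. The behavior of SCORE on networks where it does make mistakes is therefore left open. We give two results on it.
\begin{itemize}
\item An exponential rate, with an exponent of at least the order in \eqref{oldrate}, holds once $|\lambda_K|\ge C\sqrt{K(\tmax\|\theta\|_1+\log n)}$ (Theorem \ref{thm:exp}).
\item For weak signals, the $\hat r_i$ can be coupled with explicit independent Gaussian vectors (Theorem \ref{thm:gauss}). This gives the error probability of each node up to a factor $1+o(1)$ (Theorem \ref{thm:exact}), and so identifies both the constant in the exponent and the factor in front of it.
\end{itemize}
The algorithm is not modified: there is no trimming, regularization or refinement.

\subsection{Content and notations}
Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:proof} contains the proofs. We write
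\[
m_r=\sum_i\theta_i^r,\qquad d_*=\tmax m_1,\qquad \lambda=|\lambda_K|,\qquad \kappa=\tmax/\theta_{\min},\qquad \langle a\rangle=\frac1{m_2}\sum_i\theta_i^2a_i .
\]
Note that $m_2\le d_*\le\kappa m_2$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Coordinates in $\mathbb R^{K-1}$ are numbered $2,\ldots,K$. The constants $c,C>0$ may change from line to line and depend only on the constants in the hypotheses.

\section{SCORE: exponential rate, exact rate and perfect clustering}\label{sec:main}
Let $n_k=|{\cal C}_k|$, let $\theta^{(k)}$ be $\theta$ with the entries outside ${\cal C}_k$ set to zero, and let $G=Km_2^{-1}\diag(\|\theta^{(k)}\|^2)_{k\le K}$. We use the regularity conditions of \cite{JKL}:
\begin{gather}
\max_{k,l}P_{kl}\le c_1,\qquad \tmax\le c_1,\label{c1}\\
\max_kn_k\le c_2\min_kn_k,\qquad \max_k\|\theta^{(k)}\|\le c_2\min_k\|\theta^{(k)}\|,\label{c2}\\
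\min_{k\ge2}(\lambda_1-\lambda_k)\ge c_3\lambda_1,\qquad 0<\max_k\phi(k)\le c_4\min_k\phi(k),\label{c3}
\end{gather}
where $c_3\in(0,1)$ and $\phi$ is the leading eigenvector of $G^{1/2}PG^{1/2}$. Define
\[
J_i(s)=\theta_i\min\Bigl\{\frac{s^2}{Km_3},\frac{s}{\sqrt K\,\tmax}\Bigr\},\qquad J_i=J_i(\lambda),\qquad J_i^*=J_i(\lambda_1)\ge J_i .
\]

\begin{thm}\label{thm:exp}
Assume \eqref{c1}--\eqref{c3}. There are $a,C,C_1>0$, depending only on $c_1,\ldots,c_4$, with the following property. If
\begin{equation}\label{new}
\lambda\ge C_1\sqrt{K(d_*+\log n)},
\end{equation}
then for every $T\in[C_1\sqrt K,\infty]$, with $T_*=\min\{KT^2,n\}$,
\[
\E[\Hamm]\le\frac Cn\sum_{i=1}^n\Bigl[\min\{T_*,1+J_i^{-1}\}\,e^{-aJ_i}+T_*e^{-aJ_i^*}\Bigr]+n^{-5}.
\]
\end{thm}

Since $m_2=\mathrm{tr}\,\Omega\le K\lambda_1$, the quantity multiplying $a_2$ in \eqref{oldrate} is at most $J_i$. The terms with $J_i^*$ account for small denominators $\hat\xi_1(i)$ and do not depend on $\lambda$. If $T=C_1\sqrt K$, the bound is at most $CK^2n^{-1}\sum_ie^{-aJ_i}+n^{-5}$, however small $\theta_{\min}$ is. If $T=\infty$, $K$ and $\kappa$ are bounded, and $m_2\ge C\log n$, then \eqref{new} asks only for a large constant SNR, and the bound is $C\exp(-c\,\mathrm{SNR}^2)+O(n^{-5})$.

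\begin{cor}\label{cor:perfect}
Assume \eqref{c1}--\eqref{c3}. If $\lambda^2\ge CKd_*$ and $\min_iJ_i\ge C\log n$ for a large enough $C$, then $\PP(\widehat\Pi\ne\Pi)=O(n^{-4})$. Both conditions follow from \eqref{old} with a large enough constant.
\end{cor}

In particular, Theorem \ref{thm:exp} implies \eqref{oldrate}.

\medskip
We turn to the exact error. From now on in this section $K$ is fixed and $T=\infty$. Let $F_k$ and $F$ be the empirical distribution functions of the $\theta_i$ in ${\cal C}_k$ and in the whole network. Put
\[
\beta=\max_{k,l}|P_{kl}-1|,\qquad L=\kappa\log n,\qquad \eps=\|\theta\|^{-1}+\tmax+\max_k\|F_k-F\|_\infty .
\]
We assume that, for a constant $c_5>0$ and a sufficiently large absolute constant $C_0$,
\begin{equation}\label{weak}
\beta\|\theta\|\le L,\qquad \lambda\ge c_5\beta m_2,\qquad L^{C_0}\eps\to0 .
\end{equation}
We always have $|\lambda_2|\le\beta m_2$, so the second condition puts $\lambda_2,\ldots,\lambda_K$ on one scale. The first says that the signal is weak. If it fails and the other conditions hold, Corollary \ref{cor:perfect} gives perfect clustering. The third asks for degrees above a power of $\log n$, small edge probabilities, and similar degree distributions in the communities. It allows $\kappa$ to grow like a small power of $1/\eps$.

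The answer is expressed through the convex function
\[
\psi(t)=\frac1t\sum_j\frac{\theta_j}{1-t\theta_j},\qquad 0<t<1/\tmax .
\]
Let its minimum be $z_*^2=\psi(t_*)$, with $z_*>0$. Then $d_*\le z_*^2\le\psi(1/(2\tmax))\le4d_*$. The number $z_*$ plays the role of the edge of the noise spectrum. For real $z$ with $|z|>z_*$, let $t(z)<t_*$ solve $\psi(t)=z^2$, and put
\[
u_i(z)=\frac1{1-\theta_it(z)},\qquad
\gamma(z)=\frac{z^2-\sum_j\theta_j^2u_j(z)^2}{\sum_j\theta_j^3u_j(z)^2},\qquad
\omega(z)=\Bigl\langle u(z)^2\Bigl(1+\frac1{\gamma(z)\theta}\Bigr)\Bigr\rangle^{1/2}.
\]
The map $z\mapsto z/\langle u(z)\rangle$ is odd, and it increases on $(z_*,\infty)$. We assume that, for a fixed $\delta\in(0,1)$, which may be arbitrarily small,
\begin{equation}\label{sep}
z_k=\lambda_k\langle u(z_k)\rangle\ \text{ has a solution with }\ |z_k|\ge(1+\delta)z_*,\qquad 2\le k\le K.
\end{equation}
This says that the informative eigenvalues of $A$ lie outside the noise spectrum. It holds whenever $\lambda\ge2(1+\delta)\sqrt{d_*}$.

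The population ratios $(\xi_k(i)/\xi_1(i))_{k\ge2}$ depend only on $\ell_i$, and we call them $v_{\ell_i}$. With independent $Z_i\sim N(0,I_{K-1})$, define $Y_i\in\mathbb R^{K-1}$ by
\begin{equation}\label{Y}
Y_i(k)=\frac{u_i(z_k)}{\omega(z_k)}\Bigl(v_{\ell_i}(k)+\frac{Z_i(k)}{\sqrt{\gamma(z_k)\theta_i}}\Bigr),\qquad 2\le k\le K .
\end{equation}

\begin{thm}\label{thm:gauss}
Assume \eqref{c1}--\eqref{c3}, \eqref{weak} and \eqref{sep}. There is an orthogonal matrix $O=O(A)$ with the following property. For every deterministic set $S$ of at most $\eps^{-1/2}$ nodes, $A$ and $(Y_i)_{i\in S}$ can be coupled so that, for every fixed $M$ and uniformly in $S$,
\[
\PP\Bigl(\max_{i\in S}\|O\hat r_i-Y_i\|>\eps^{1/5}\Bigr)=O(n^{-M}).
\]
\end{thm}

The $k$-means cost of the Gaussian model and its average noise level are
\[
{\cal W}(x_1,\ldots,x_K)=\frac1n\sum_i\E\min_k\|Y_i-x_k\|^2,\qquad \nu=\frac1n\sum_i\frac{m_3}{\theta_i\lambda^2}.
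\]

\begin{thm}\label{thm:exact}
Under the conditions of Theorem \ref{thm:gauss}, there is a constant $\nu_0>0$ such that the following holds when $\nu\le\nu_0$. The cost ${\cal W}$ has a unique minimizer $x^*$, numbered so that $\|x_k^*-v_k\|\le C\sqrt\nu$. Let $p_i$ be the probability that $x^*_{\ell_i}$ is not the center nearest to $Y_i$, and let $\bar p=n^{-1}\sum_ip_i$. Then, uniformly in $i$,
\[
\PP(\hat\pi_i\ne\pi_i)=(1+o(1))\,p_i+O(n^{-5}).
\]
Moreover,
\[
\E[\Hamm]=(1+o(1))\,\bar p+O(n^{-5}),\qquad \PP(\widehat\Pi=\Pi)=\prod_i(1-p_i)+o(1),
\]
and $\Hamm/\bar p\to1$ in probability if $n\bar p\to\infty$.
\end{thm}

The error is not required to tend to zero. For bounded $\kappa$, the condition $\nu\le\nu_0$ means that the SNR exceeds a constant. Under severe heterogeneity it can hold throughout the range \eqref{sep}. When $\nu>\nu_0$, Theorem \ref{thm:gauss} still applies, but we do not identify the minimizers of ${\cal W}$. We make no claim when \eqref{sep} fails.

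In the example of \cite[Corollary 2.1]{JKL}, the centers drop out of the formula. Let $\Psi_K(x)=\PP(\max_{2\le l\le K}G_l>G_1+x)$ for independent standard normal $G_l$.

\begin{cor}\label{cor:sym}
Let $P=(1-b)I_K+b{\bf 1}{\bf 1}'$ with $b<1$, and let the labels be independent and uniform. Suppose that \eqref{weak} and \eqref{sep} hold and that $\nu$ is below a small constant, where $(1-b)m_2/K$ is used for $\lambda_2,\ldots,\lambda_K$ and $\|\theta\|^{-1}+\tmax$ is used for $\eps$. If $z$ is the solution in \eqref{sep}, then
\[
\E[\Hamm]=\frac{1+o(1)}n\sum_{i=1}^n\Psi_K\bigl(\sqrt{K\gamma(z)\theta_i}\bigr)+O(n^{-5}).
\]
\end{cor}

We have $\log\Psi_K(x)\sim-x^2/4$ as $x\to\infty$, and $\gamma(z)\sim\lambda^2/m_3$ if $\lambda^2/d_*\to\infty$. The exponent of node $i$ is then asymptotic to
\[
\frac{m_2^2}{m_1m_3}\cdot\frac{\theta_im_1(1-\sqrt b)^2}{K}.
\]
The second factor is the exponent in the minimax rate of \cite{GMZZ}. The first is at most $1$, with equality only for constant $\theta$. So the loss of a constant in the exponent, which \cite{JKL} noted in their bound, is real.

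The bound \eqref{oldrate} suggests that errors fall mostly on nodes of low degree. However, the factor $u_i(z_k)$ in \eqref{Y} stretches the position of a hub by different amounts in different coordinates, and this can reverse the picture.

\begin{cor}\label{cor:hub}
There is a sequence of DCBM with $K=3$ that satisfies \eqref{c1}--\eqref{c3}, $\lambda^2\ge d_*+\log n$ and $\min_iJ_i\asymp\log^2n$, with the following property. With probability tending to $1$, SCORE misclusters a node with $\theta_i=\tmax$ and is correct on every node with $\theta_i<\tmax$.
\end{cor}

In this example the right side of the bound in Theorem \ref{thm:exp} is $O(n^{-5})$, while the error is at least $(1-o(1))/n$. Hence $d_*$ cannot be replaced by $o(d_*)$ in Theorem \ref{thm:exp} or in Corollary \ref{cor:perfect}.

Several later papers are close to ours. Agterberg, Lubberts and Arroyo \cite{ALA} prove exponential rates for spherical spectral clustering, under signal conditions that contain $\log n$ and $\kappa$. Ke and Wang \cite{KW} obtain node-wise bounds for a Laplacian version of SCORE with mixed memberships. Liu, Wang and Wang \cite{LWW} describe a bias of eigenspaces under heterogeneous noise, of which $u_i(z_k)$ is an instance. They prove perfect clustering for another spectral algorithm, allowing unbalanced communities, under conditions that include $\lambda^2\ge CKd_{\max}\log n$, where $d_{\max}$ is the largest expected degree. To compare, fix $K$ and let all $\theta_i$ be equal except at a few hubs, with $\log n\le\kappa\le n^{1/3}$ and $m_2\ge\kappa\log^2n$. Perfect clustering then needs $\mathrm{SNR}^2$ of order $\kappa^3\log n$ in \cite{JKL}, at least $\kappa\log n$ in \cite{LWW}, and $\kappa$ in Corollary \ref{cor:perfect}.

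Zhang \cite{Zhang} found the sharp error exponent of spectral clustering in the block model without degree correction. Such a result fixes the logarithm of the error, not the error itself. At constant SNR, limiting errors and Gaussian fluctuations of eigenvectors are studied in \cite{NN12,AC,LCC,CK}. The closest of these is the work of Tiomoko Ali and Couillet \cite{AC}, on dense DCBM with bounded $\kappa$. Limits in distribution do not give the relative size of a vanishing error. To our knowledge, Theorem \ref{thm:exact} is the first result that does so under degree heterogeneity.

Our proofs use known ideas: leave-one-out analysis \cite{AFWZ}, moments whose order grows with the SNR \cite{AFW}, resolvents of minors \cite{EKYY}, and quadratic growth of the $k$-means cost \cite{Pollard,Levrard}. The equation $\psi(t)=z^2$ is the usual self-consistent equation for this noise \cite{NN13,AC}. What we add is a moment recursion that loses no factor of $\kappa$ or $\log n$ (Lemma \ref{lem:mom}), and a Gaussian coupling of blocks of nodes that is accurate enough for rare events.

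\section{Proofs}\label{sec:proof}
We use five published results. Here $p\ge2$ and $\sigma^2=\max_i\sum_j\Var(W_{ij})$.
\begin{itemize}
\item[(F1)] \cite{Pinelis} For independent centered vectors $X_j$ in a Hilbert space,
\[
\Bigl\|\sum_jX_j\Bigr\|_{L^p}\le C\sqrt p\,\Bigl(\sum_j\E\|X_j\|^2\Bigr)^{1/2}+Cp\Bigl(\sum_j\E\|X_j\|^p\Bigr)^{1/p}.
\]
\item[(F2)] \cite{Tal} A convex $1$-Lipschitz function $f$ of independent variables in $[-1,1]$ satisfies $\|f-\E f\|_{L^p}\le C\sqrt p$.
\item[(F3)] \cite{BvH} With probability at least $1-n^{-5}$, $\|W\|\le C(\sigma+\sqrt{\log n})$.
\item[(F4)] (\cite[Section 2.3.2]{BrvH}, with Lehner's formula \cite{Lehner} evaluated at a diagonal matrix.) For any $g_1,\ldots,g_n>0$ and $x\ge1$, with probability at least $1-4ne^{-x}$,
\[
\|W\|\le\max_i\Bigl(g_i^{-1}+\sum_j\Var(W_{ij})g_j\Bigr)+C\bigl(\sigma^{1/2}\log^{3/4}n+\sigma^{2/3}x^{2/3}+x\bigr).
\]
\item[(F5)] (\cite{Zaitsev}, with Strassen's theorem.) Let $X$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\tau$. For each $x>0$, $X$ can be coupled with a centered Gaussian $X'$ of the same covariance so that $\PP(\|X-X'\|>x)\le C_de^{-x/(C_d\tau)}$.
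\end{itemize}

\subsection{Analysis of empirical eigenvectors}
Write $\Omega=\Xi\Lambda\Xi'$ with $\Xi=[\xi_1,\ldots,\xi_K]$. The matrix $\Xi$ is $[\theta^{(k)}/\|\theta^{(k)}\|]_{k\le K}$ times an orthogonal matrix with first column $\phi$. Hence its $i$th row is $(\theta_i/\|\theta\|)q_{\ell_i}'$, where
\begin{equation}\label{q}
q_1,\ldots,q_K\text{ are orthogonal},\qquad\|q_k\|=\|\theta\|/\|\theta^{(k)}\|\asymp\sqrt K,\qquad q_k(1)\asymp1 .
\end{equation}

Let $E=A-\Omega$ and fix $\rho\ge\sqrt{d_*}$. For a set $S$ of nodes, let $E^S$ be $E$ with the rows and columns in $S$ deleted. For complex $z$ with $|z|>\rho$, let $R^S(z)$ be $(I-E^S/z)^{-1}$, padded with zeros to size $n\times n$, if $\|E^S\|\le\rho$. Otherwise let $R^S(z)=0$. Put $R=R^\emptyset$. Deleting nodes does not increase the norm. So on $\{\|E^S\|\le\rho\}$, for $U$ disjoint from $S$,
\begin{equation}\label{res}
R^S=R^{S\cup U}+\sum_{i\in U}R^Se_i\,e_i'\bigl(I+z^{-1}ER^{S\cup U}\bigr).
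\end{equation}
To check this, multiply both sides on the left by $I-E^S/z$.

If $\|E\|\le\rho<|\hat\lambda_k|$, the eigenvalue equation reads
\begin{equation}\label{eig}
\hat\xi_k=R(\hat\lambda_k)\Xi h_k,\qquad h_k=\hat\lambda_k^{-1}\Lambda\Xi'\hat\xi_k,\qquad \Xi h_k=\hat\xi_k-\hat\lambda_k^{-1}E\hat\xi_k .
\end{equation}
If also $\rho\le\lambda_1/2$, the Davis--Kahan theorem and \eqref{c3} give, for a suitable sign of $\hat\xi_1$,
\begin{equation}\label{h1}
\|h_1-e_1\|\le C\rho/\lambda_1 .
\end{equation}
The points $\hat\lambda_k$ are random. We pass to deterministic points by Cauchy's formula: if $f$ is analytic on $\{|w|>\rho\}\cup\{\infty\}$, then
\begin{equation}\label{cauchy}
f(z)=\mathop{\rm ave}_{|w|=r}\frac{f(w)}{1-w/z},\qquad \rho<r<|z| .
\end{equation}

\begin{lemma}\label{lem:mom}
Assume \eqref{c1}. Let $|z|\ge(1+\delta_0)\rho$ with $\delta_0>0$, and let $X$ be a deterministic matrix whose rows satisfy $\|X_j\|\le\theta_j$. Put $X^S=R^S(z)X$, and $\zeta_i^S=z^{-1}e_i'EX^S$ for $i\in S$. There are $c,C$, depending only on $c_1$ and $\delta_0$, such that if $p\ge2$ and $p\,d_*^{1/p}\le c|z|$, then
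\[
\|X_j^S\|_{L^p}\le C(\theta_j+\vartheta),\qquad \|\zeta_i^S\|_{L^p}\le C\Bigl(\frac{\sqrt{p\theta_im_3}}{|z|}+\vartheta\Bigr),\qquad\text{where }\ \vartheta=\frac{pm_3}{|z|^2}+\frac{p\tmax}{|z|}.
\]
With no condition on $p$, we also have $\|\zeta_i^S\|_{L^2}\le C\sqrt{\theta_im_3}/|z|$.
\end{lemma}

\begin{proof}
Let $Q_S=(\sum_j\theta_j\|X_j^S\|^2)^{1/2}$. We have $\|R^S\|\le C$ and $(I-E^S/z)^{-1}=I+z^{-1}(I-E^S/z)^{-1}E^S$. Therefore
\[
Q_S\le\sqrt{m_3}+C|z|^{-1}\sqrt{\tmax}\,\|E^SX_{S^c}\|_F .
\]
The last norm has second moment at most $Cm_1m_3$. It is a convex $\sqrt{2m_2}$-Lipschitz function of the independent entries. Since $|z|^2\ge d_*\ge m_2$, (F2) gives
\[
\|Q_S\|_{L^2}\le C\sqrt{m_3},\qquad \|Q_S\|_{L^p}\le C\bigl(\sqrt{m_3}+\sqrt{p\tmax}\bigr).
\]
For $i\in S$, the variables $E_{ij}$ with $j\notin S$ are centered and independent of $X^S$, and $\E|E_{ij}|^p\le\E E_{ij}^2\le c_1\theta_i\theta_j$. The $L^2$ bound on $\zeta_i^S$ follows.

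Let $N\ge1$ be a constant to be chosen, and define the finite number
\[
B=\max_{S,j}\ \|X_j^S\|_{L^p}/(\theta_j+N\vartheta),
\]
where $S$ runs over all sets of nodes. Apply (F1) conditionally on $E^S$, and then Minkowski's inequality:
\begin{align*}
|z|\,\|\zeta_i^S\|_{L^p}&\le C\sqrt{p\theta_i}\,\|Q_S\|_{L^p}+CpB\Bigl(\sum_j\theta_i\theta_j(\theta_j+N\vartheta)^p\Bigr)^{1/p}\\
&\le C\bigl(\sqrt{p\theta_im_3}+p\tmax\bigr)+CpB\bigl[(\theta_im_3)^{1/p}\tmax^{1-2/p}+N\vartheta d_*^{1/p}\bigr].
\end{align*}
The weighted AM--GM inequality $p\,x^{2/p}y^{1-2/p}\le2x+py$ turns this into
\begin{equation}\label{rec}
\|\zeta_i^S\|_{L^p}\le C(1+B)\frac{\sqrt{p\theta_im_3}+p\tmax}{|z|}+CcBN\vartheta .
\end{equation}
The fraction is at most $\sqrt{\theta_i\vartheta}+\vartheta\le2N^{-1/2}(\theta_i+N\vartheta)$. By \eqref{res}, $\|X_i^S\|\le C(\theta_i+\|\zeta_i^{S\cup\{i\}}\|)$ for $i\notin S$, and $X_i^S=0$ for $i\in S$. Hence
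\[
B\le C+C(1+B)N^{-1/2}+CcB,
\]
where $C$ does not depend on $N$ or $c$. Taking $N$ large and $c$ small gives $B\le C$. This is the first claim, and \eqref{rec} gives the second.
\end{proof}

We also need a standard property of $k$-means.

\begin{lemma}\label{lem:km}
Assume \eqref{c2}. Let $\tilde v_1,\ldots,\tilde v_K$ have pairwise distances at least $\Delta$. Let $n^{-1}\sum_i\|r_i-\tilde v_{\ell_i}\|^2\le w$, where $2\sqrt{c_2Kw}<\Delta/4$. Then the $k$-means centers of the $r_i$ can be numbered so that $\|\hat x_k-\tilde v_k\|\le2\sqrt{c_2Kw}$. Every $i$ with $\|r_i-\tilde v_{\ell_i}\|\le\Delta/4$ receives the label $\ell_i$.
\end{lemma}

\begin{proof}
The optimal cost is at most $nw$. So the squared distances between $\tilde v_{\ell_i}$ and the center assigned to $i$ sum to at most $4nw$. As $n_k\ge n/(c_2K)$, some center is within $2\sqrt{c_2Kw}$ of $\tilde v_k$. These $K$ centers are distinct, and the triangle inequality gives the last claim.
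\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}
Take $\rho=C\sqrt{d_*+\log n}$, so that $\PP(\|E\|>\rho)\le n^{-5}$ by (F3). By \eqref{new}, $\tau=\sqrt K\rho/\lambda$ is as small as we wish when $C_1$ is large. Let $D=\diag(\sqrt K,1,\ldots,1)$. For $s\in\{\lambda,\lambda_1\}$ put
\[
\eta_i(z)=\frac{\|\theta\|}{z\theta_i}\,\Xi'R^{\{i\}}(z)Ee_i,\qquad N_i(s)=\mathop{\rm ave}_{|w|=s/4}\|D\eta_i(w)\| .
\]
By \eqref{q}, Lemma \ref{lem:mom} applies to $X=\|\theta\|\Xi D/(C\sqrt K)$. Its condition holds for $2\le p\le cs$, because $pd_*^{1/p}\le2\sqrt{d_*}+p$. Minkowski's inequality gives
\[
\|N_i(s)\|_{L^p}\le C\bigl(\sqrt{p/J_i(s)}+p/J_i(s)\bigr),\qquad \E N_i(s)^2\le C/J_i(s).
\]
Fix a small constant $c_0$. When $J_i(s)$ exceeds a constant, take $p$ to be a small multiple of $J_i(s)\le s$, so that $\|N_i(s)\|_{L^p}\le c_0/e$. Then
\begin{equation}\label{tail}
\E\bigl[(1+N_i(s)^2)\,1\{N_i(s)>c_0\}\bigr]\le Ce^{-aJ_i(s)}\qquad\text{if }J_i(s)\ge C .
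\end{equation}

Now work on $\{\|E\|\le\rho\}$. Weyl's inequality gives $|\hat\lambda_k|\ge\lambda/2$ for $k\le K$, and $\hat\lambda_1\ge\lambda_1/2$. By \eqref{eig}, the singular values of $H=[h_1,\ldots,h_K]$ lie in $[1/2,2]$. Put $\tilde q_k=H'q_k$. By \eqref{q} and \eqref{h1}, $\tilde q_k(1)=q_k(1)+O(\tau)\asymp1$. Define $\tilde v_k$ by $(1,\tilde v_k')'=\tilde q_k/\tilde q_k(1)$. Since the $q_k$ are orthogonal,
\[
\|\tilde v_k\|\le C\sqrt K,\qquad\|\tilde v_k-\tilde v_l\|=\Bigl\|H'\Bigl(\frac{q_k}{\tilde q_k(1)}-\frac{q_l}{\tilde q_l(1)}\Bigr)\Bigr\|\ge c\sqrt K\quad(k\ne l).
\]
Let $\hat q_i(k)=\|\theta\|\hat\xi_k(i)/\theta_i$. By \eqref{res} and \eqref{eig},
\[
\hat q_i(k)=R_{ii}(\hat\lambda_k)\,\bigl(q_{\ell_i}+\eta_i(\hat\lambda_k)\bigr)'h_k,\qquad|R_{ii}(\hat\lambda_k)-1|\le C\tau/\sqrt K .
\]
Apply \eqref{cauchy} to $\eta_i$ on the circle $|w|=\lambda/4$ for all $k$, and on $|w|=\lambda_1/4$ for $k=1$. The kernels are bounded by $2$, and $\|D^{-1}h_1\|\le2/\sqrt K$ by \eqref{h1}. We obtain
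\[
\|\hat q_i-\tilde q_{\ell_i}\|\le C\bigl(\tau+N_i(\lambda)\bigr),\qquad
|\hat q_i(1)-\tilde q_{\ell_i}(1)|\le\frac C{\sqrt K}\bigl(\tau+\min\{N_i(\lambda),N_i(\lambda_1)\}\bigr).
\]
If $N_i(\lambda_1)\le c_0$, the denominator $\hat q_i(1)$ is bounded below, and hence
\begin{equation}\label{ratio}
f_i:=\|\hat r_i-\tilde v_{\ell_i}\|^2\le C\bigl(\tau+N_i(\lambda)\bigr)^2 .
\end{equation}
Clipping does not increase $f_i$, because $T\ge\max_k\|\tilde v_k\|$. In all cases $f_i\le4KT^2$.

Let $w$ be a small constant and put $\bar f=n^{-1}\sum_if_i1\{f_i>w/2\}$. If $\bar f\le w/2$, Lemma \ref{lem:km} shows that only nodes with $f_i>w/2$ can be misclustered, so $\Hamm\le2\bar f/w$. The same inequality is trivial if $\bar f>w/2$. Since also $\Hamm\le1$,
\[
\Hamm\le\frac Cn\sum_i\min\{f_i,n\}\,1\{f_i>w/2\}.
\]
Choose $c_0$ and $\tau$ small compared with $\sqrt w$. By \eqref{ratio}, the $i$th summand is at most
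\[
C\min\{T_*,N_i(\lambda)^2\}\,1\{N_i(\lambda)>c_0\}+4T_*\,1\{N_i(\lambda_1)>c_0\}.
\]
The first term has mean at most $Ce^{-aJ_i}$ if $J_i\ge C$, by \eqref{tail}, and at most $C\min\{T_*,J_i^{-1}\}$ otherwise. The second has mean at most $CT_*e^{-aJ_i^*}$. \qed

\subsection{Proof of Corollary \ref{cor:perfect}}
We have $\lambda\ge\sqrt K\min_iJ_i\ge C\sqrt K\log n$, so \eqref{new} holds. Theorem \ref{thm:exp} gives $\PP(\widehat\Pi\ne\Pi)\le n\E[\Hamm]=O(n^{-4})$.

Next, $\lambda^2=s_n^2\kappa^2d_*\lambda_1/m_2$. This gives $\lambda^2\ge s_n^2\kappa^2d_*/K$ and $\lambda\ge\lambda^2/\lambda_1\ge s_n^2\kappa^2$. As $m_3\le\tmax d_*$, we get $J_i\ge s_n^2\kappa/K^2$. So \eqref{old} implies both conditions. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}
An event is \emph{overwhelming} if its complement has probability $O(n^{-M})$ for every $M$. We write $X\prec x$, or $X=O_\prec(x)$, if $\|X\|\le CL^{C'}x$ on an overwhelming event, uniformly in the deterministic indices. The exponents $C'$ are absolute and do not depend on $C_0$. Only finitely many occur, so by \eqref{weak} each $O_\prec(\eps^c)$ below is $o(1)$. Union bounds over polynomially many indices preserve $\prec$. Note that $\beta\prec\eps$, $n^{-1/2}\le\eps$, and $\Var(E_{ij})=\theta_i\theta_j(1+O_\prec(\eps))$ for $i\ne j$. Put
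\[
\rho=(1+\tfrac\delta8)z_*,\quad z^\circ=(1+\tfrac\delta4)z_*,\quad z_0=(1+\tfrac\delta2)z_*,\quad {\cal Z}=\{z\in\mathbb R:z_0\le|z|\le L^2\|\theta\|\}.
\]

\noindent{\it Step 1: preliminary bounds.} For real $z$ with $|z|\ge z^\circ$ and $t=t(z)$,
\begin{equation}\label{det}
1\le u_i(z)\le C,\qquad -t\psi'(t)=z^2-\sum_j\theta_j^2u_j(z)^2\ge cz^2 .
\end{equation}
Indeed, $t\psi(t)$ is increasing, so $t\le t_*z_*^2/z^2$, which gives the first claim. If $t\tmax\le1/4$, then $\sum_j\theta_j^2u_j^2\le\frac43\tmax tz^2\le z^2/3$. Otherwise use convexity: $-\psi'(t)\ge(z^2-z_*^2)/(t_*-t)\ge\tmax(z^2-z_*^2)$. This proves \eqref{det}. It follows that
\begin{equation}\label{order}
z_k\in{\cal Z},\qquad|z_k|\asymp\lambda,\qquad\gamma(z_k)\asymp\lambda^2/m_3,\qquad1\le\omega(z_k)\le C .
\end{equation}

The numbers $g_i=1/(z_*(1-t_*\theta_i))$ satisfy $g_i^{-1}+\theta_i\sum_j\theta_jg_j=z_*$. By (F4) with $x=\log^2n$, the event $\|E\|\le\rho$ is overwhelming, and we work on it. Define
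\[
y_j^S(z)=\frac{\|\theta\|}{\theta_j}\,\Xi'R^S(z)e_j,\qquad y_j=y_j^\emptyset,\qquad \eta_i^S(z)=\frac1{z\theta_i}\sum_{j\notin S}E_{ij}\theta_jy_j^S(z)\quad(i\in S).
\]
Lemma \ref{lem:mom} with $p=\log^2n$ gives $y_j^S(z)\prec1$ and $\eta_i^S(z)\prec1$ for complex $z$ with $|z|\ge z^\circ$. By Minkowski's inequality, the average of $\|y_j(w)\|$ over $|w|=z^\circ$ is also $O_\prec(1)$. So \eqref{cauchy} gives, simultaneously for all $z,w$ with $z_0\le|z|,|w|\le\infty$,
\begin{equation}\label{lip}
y_j(z)\prec1,\qquad y_j(z)-y_j(w)\prec z_*|z^{-1}-w^{-1}|,\qquad y_j(\infty)=q_{\ell_j}.
\end{equation}

\noindent{\it Step 2: entries of $R$.} We show that
\begin{equation}\label{local}
R_{ij}(z)=u_i(z)1\{i=j\}+O_\prec(\eps),\qquad z\in{\cal Z}.
\end{equation}
Let $z\in{\cal Z}\cup\{\pm z^\circ\}$. The eigenvalues of $R$ lie in $[c,C]$. For $i\ne j$, \eqref{res} gives $R_{ij}=R_{ii}z^{-1}e_i'ER^{\{i\}}e_j$. This is $O_\prec(\eps)$ by Hoeffding's inequality, since $\|R^{\{i\}}e_j\|\le C$. For the diagonal, Schur's formula gives
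\[
R_{ii}^{-1}=1-E_{ii}/z-z^{-2}\|(R^{\{i\}})^{1/2}Ee_i\|^2 .
\]
By (F2), the last norm is within $O_\prec(1)$ of $(\sum_j\Var(E_{ij})R_{jj}^{\{i\}})^{1/2}\le C|z|$. Also $R^{\{i\}}_{jj}=R_{jj}-R_{ij}^2/R_{ii}$. Hence
\[
R_{ii}^{-1}=1-\theta_i\hat t+O_\prec(\eps),\qquad\hat t=\hat t(z):=z^{-2}\sum_j\theta_jR_{jj}.
\]
Since $R_{ii}\le C$, we have $1-\tmax\hat t\ge c$. Substituting into the definition of $\hat t$ gives $\psi(\hat t)=z^2(1+O_\prec(\eps))$.

It remains to select the branch of $\psi$. On each half-line, $\hat t(z)=z^{-1}\sum_j\theta_j(zI-E)^{-1}_{jj}$ decreases in $|z|$. So for $z\in{\cal Z}$ and the point $\pm z^\circ$ of the same sign, $\hat t(z)<\hat t(\pm z^\circ)$, while $\psi(\hat t(z))>\psi(\hat t(\pm z^\circ))$. This forces $\hat t(z)<t_*$. Now \eqref{det} gives $\hat t(z)=t(z)(1+O_\prec(\eps))$, and \eqref{local} follows.

\medskip
\noindent{\it Step 3: removing a block of nodes.} Let $|S|\le\eps^{-1/2}$ and $z,w\in{\cal Z}$. By \eqref{res},
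\[
\theta_jy_j=\theta_jy_j^S+\sum_{i\in S}R_{ji}\theta_i(q_{\ell_i}+\eta_i^S).
\]
Together with \eqref{local}, this gives
\begin{equation}\label{block}
y_i=u_i\,(q_{\ell_i}+\eta_i^S)+O_\prec(\eps^{1/2})\quad(i\in S),\qquad y_j^S=y_j+O_\prec(\eps^{1/2})\quad(j\notin S).
\end{equation}
Given $E^S$, the $\eta_i^S$ with $i\in S$ are independent and centered. By \eqref{block},
\begin{equation}\label{cov}
\E\bigl[\eta_i^S(z)\eta_i^S(w)'\mid E^S\bigr]=\frac{V}{\theta_i}+O_\prec(\eps^{1/2}),\qquad V=V(z,w):=\frac1{zw}\sum_j\theta_j^3y_j(z)y_j(w)' .
\end{equation}

Partition the nodes into blocks with sizes between $\eps^{-1/2}/3$ and $\eps^{-1/2}$. In each block apply Hoeffding's inequality, conditionally on $E^S$, to weighted averages of $\eta_i^S(z)$ and of $\eta_i^S(z)\eta_i^S(w)'$. These variables are $O_\prec(1)$ and are always bounded by a power of $n$. So truncating them at a power of $L$ changes their conditional means negligibly on an overwhelming event. For deterministic weights of size $O_\prec(1)$, each block average is therefore within $O_\prec(\eps^{1/4})$ of its conditional mean.

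Next, for a nonnegative monotone $f\prec1$, the definition of $\eps$ gives
\[
\frac1n\sum_if(\theta_i)q_{\ell_i}q_{\ell_i}'=\Bigl(\int f\,dF\Bigr)\sum_k\frac{n_k}nq_kq_k'+O_\prec(\eps).
\]
Taking $f(x)=nx^2/m_2$ and using $\Xi'\Xi=I$ shows that $\sum_k(n_k/n)q_kq_k'=I+O_\prec(\eps)$. The $u_i$ are monotone in $\theta_i$. Combining these facts with \eqref{block} and \eqref{cov}, we get, for $r=2,3$,
\begin{align}
\Gamma(z):=\Xi'R(z)\Xi=\frac1{m_2}\sum_i\theta_i^2q_{\ell_i}y_i(z)'&=\langle u(z)\rangle I+O_\prec(\eps^{1/4}),\label{Gam}\\
\frac1{m_r}\sum_i\theta_i^ry_i(z)y_i(w)'&=\frac1{m_r}\sum_i\theta_i^ru_i(z)u_i(w)\Bigl(I+\frac V{\theta_i}\Bigr)+O_\prec(\eps^{1/4}).\label{second}
\end{align}
Both $\Gamma$ and $\langle u\rangle$ are Lipschitz on ${\cal Z}$, so a net of mesh $1/n$ makes \eqref{Gam} simultaneous in $z\in{\cal Z}$. For $r=3$, \eqref{second} is a linear equation for $V$:
\[
\Bigl(zw-\sum_i\theta_i^2u_i(z)u_i(w)\Bigr)V=\sum_i\theta_i^3u_i(z)u_i(w)\,I+O_\prec(m_3\eps^{1/4}).
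\]
The coefficient of $V$ has absolute value at least $c|zw|$, by \eqref{det} and Cauchy--Schwarz. Thus, for $k,l\ge2$,
\begin{equation}\label{V}
\frac{V(z_k,z_l)_{kl}}{\theta_i}=\frac{1\{k=l\}}{\gamma(z_k)\theta_i}+O_\prec(\eps^{1/4}).
\end{equation}
Define $\tilde r_i(k)=e_k'y_i(z_k)/\omega(z_k)$ for $k\ge2$. Then \eqref{V} and \eqref{second} with $r=2$ give
\begin{equation}\label{gram}
\langle\tilde r\tilde r'\rangle=I_{K-1}+O_\prec(\eps^{1/4}).
\end{equation}

\noindent{\it Step 4: from $\tilde r_i$ to $\hat r_i$.} We first locate the eigenvalues. For $z=\pm z_0$, the matrix $I-A/z$ is congruent to $I-R^{1/2}\Omega R^{1/2}/z$. Hence $A/z$ and $\Gamma^{1/2}\Lambda\Gamma^{1/2}/z$ have the same number of eigenvalues above $1$. By \eqref{Gam} and the min--max principle, the eigenvalues of the second matrix are $(1+o(1))\lambda_k\langle u(z_0)\rangle/z$. By \eqref{sep}, $|\lambda_k|\langle u(z_0)\rangle\ge(1+\delta)z_*$ for all $k$. So $A$ has $K$ eigenvalues outside $[-z_0,z_0]$. Since $|\hat\lambda_2|\le|\lambda_2|+\rho$, we have $\hat\lambda_2,\ldots,\hat\lambda_K\in{\cal Z}$.

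By \eqref{eig}, $\hat q_i(k):=\|\theta\|\hat\xi_k(i)/\theta_i$ equals $y_i(\hat\lambda_k)'h_k$, and $\|h_k\|\le2$. From $\|\Omega-\theta\theta'\|\le\beta m_2$ we get $\lambda_1\sim m_2$ and $q_k(1)=1+O(\beta)$. With \eqref{h1} and \eqref{lip}, this gives
\begin{equation}\label{den}
\hat q_i(1)=1+O_\prec(\eps).
\end{equation}
For $k\ge2$, \eqref{eig} gives $\hat\lambda_k\Lambda^{-1}h_k=\Gamma(\hat\lambda_k)h_k$. By \eqref{Gam},
\[
|h_k(l)|\cdot\bigl|\hat\lambda_k/\lambda_l-\langle u(\hat\lambda_k)\rangle\bigr|\prec\eps^{1/4},\qquad1\le l\le K.
\]
For $l=1$ the second factor is at least $1/2$. For $l\ge2$ it is at least $c|\hat\lambda_k-z_l|/|z_l|$. If $\hat\lambda_k$ and $z_l$ have the same sign, this is because $\langle u(z)\rangle$ decreases in $|z|$ and $z_l/\lambda_l=\langle u(z_l)\rangle$. If not, it is because the factor is at least $1+|\hat\lambda_k/\lambda_l|$. Now \eqref{lip} gives
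\[
\hat q_i(k)=\sum_{l\ge2}h_k(l)\,e_l'y_i(z_l)+O_\prec(\eps^{1/4}).
\]
This argument needs no gaps between $\lambda_2,\ldots,\lambda_K$.

By \eqref{den}, $\hat r_i=H_0\tilde r_i+O_\prec(\eps^{1/4})$ for a bounded matrix $H_0$ that does not depend on $i$. Orthonormality of the $\hat\xi_k$ and \eqref{den} give $\langle\hat r\hat r'\rangle=I+O_\prec(\eps)$. Comparing with \eqref{gram}, $H_0H_0'=I+O_\prec(\eps^{1/4})$. Let $O'$ be the orthogonal factor in the polar decomposition of $H_0$. Then
\begin{equation}\label{rot}
O\hat r_i=\tilde r_i+O_\prec(\eps^{1/4}).
\end{equation}

\noindent{\it Step 5: the coupling.} Fix $S$ and condition on $E^S$. The vectors $(e_k'\eta_i^S(z_k))_{k\ge2}$, $i\in S$, are independent. On an overwhelming event determined by $E^S$, each is a sum of independent centered vectors of norm $O_\prec(\eps)$. By \eqref{cov} and \eqref{V}, its covariance is
\[
\Sigma_i=\Sigma_i^0+O_\prec(\eps^{1/4}),\qquad\Sigma_i^0=\diag\bigl(1/(\gamma(z_k)\theta_i)\bigr)_{k\ge2}.
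\]
Apply (F5) independently for each $i$, with $x=\tau\log^2n$. This couples the vectors to $\Sigma_i^{1/2}Z_i$ with error $O_\prec(\eps)$, where the $Z_i$ are independent standard normal vectors given $E^S$. Off the event, take fresh normal vectors. The $Z_i$ are then independent and standard normal unconditionally. Both $\Sigma_i^0$ and its inverse are $O_\prec(1)$, so $\Sigma_i^{1/2}-(\Sigma_i^0)^{1/2}\prec\eps^{1/4}$. Finally, $v_l(k)=q_l(k)+O(\beta)$. By \eqref{block} and \eqref{rot}, $O\hat r_i-Y_i\prec\eps^{1/4}$ for $i\in S$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
We first study the deterministic problem. Write $|x-x'|=\max_k\|x_k-x_k'\|$. By \eqref{q}, the $v_k$ are bounded and their pairwise distances are bounded below.

\begin{lemma}\label{lem:growth}
If $\nu_0$ is small enough, then ${\cal W}$ has a unique minimizer $x^*$ up to numbering, and $|x^*-v|\le C\sqrt\nu$. Moreover, ${\cal W}(x)-{\cal W}(x^*)\ge c|x-x^*|^2$ whenever $|x-x^*|\le c$. These constants do not depend on $\nu_0$.
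\end{lemma}

\begin{proof}
Put $\sigma_i^2=m_3/(\theta_i\lambda^2)$ and $a_i=\theta_im_1/\lambda^2$. By \eqref{order}, $a_i\le C$, and the eigenvalues of the covariance of $Y_i$ are of order $\sigma_i^2$. The inequalities $m_1^2\le nm_2$, $m_2^2\le m_1m_3$ and $\sum_i\theta_i^{-1}\ge n^2/m_1$ give
\begin{equation}\label{a}
\frac1n\sum_ia_i=\frac{m_1^2}{n\lambda^2}\le\frac{m_1m_3}{m_2\lambda^2}=\langle a\rangle=\langle\sigma^2\rangle\le\nu .
\end{equation}
Since $t(z_k)\le Cm_1/\lambda^2$, we have $u_i(z_k)-1\le Ca_i$, and then $\omega(z_k)-1\le C\nu$. Therefore
\begin{equation}\label{near}
\|\E Y_i-v_{\ell_i}\|\le C(a_i+\nu),\qquad\frac1n\sum_i\E\|Y_i-v_{\ell_i}\|^2\le C\nu .
\end{equation}
As in Lemma \ref{lem:km}, every $x$ with ${\cal W}(x)\le{\cal W}(v)$ can be numbered so that $|x-v|\le C\sqrt\nu$. So a minimizer $x^*$ exists, and its uniqueness will follow from the growth bound.

Let ${\cal V}_k$ be the Voronoi cell of $x_k^*$, and let $g_{kl}(y)=\|y-x_l^*\|^2-\|y-x_k^*\|^2$. Let $Y$ be $Y_i$ for a uniformly random $i$, and let $r=|x-x^*|$ be small. Each $x_k^*$ is the mean of $Y$ on ${\cal V}_k$. So keeping the cells and moving the centers to $x$ raises the cost by $\sum_k\PP(Y\in{\cal V}_k)\|x_k-x_k^*\|^2\ge cr^2$. Reassigning a point $y$ then saves at most $Cr(1+\|y\|)$, and saves nothing outside
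\[
{\cal B}=\bigcup_{k\ne l}\bigl\{y\in{\cal V}_k:|g_{kl}(y)|\le Cr(1+\|y\|)\bigr\}.
\]
Thus it suffices to prove
\begin{equation}\label{margin}
\E\bigl[(1+\|Y\|)1\{Y\in{\cal B}\}\bigr]\le Cr\sqrt\nu .
\end{equation}

Fix $i,k,l$. After a rotation of $Z_i$ into $(Z_\parallel,Z_\perp)$, we have $g_{kl}(Y_i)=\mu+sZ_\parallel$ with $|\mu|\le C$ and $s\asymp\sigma_i$. For small $r$, the inequality $|g_{kl}(Y_i)|\le Cr(1+\|Y_i\|)$ implies $\sigma_i|Z_\parallel|\le C(1+\sigma_i\|Z_\perp\|)$. It therefore confines $Z_\parallel$ to an interval of length $Cr(\sigma_i^{-1}+\|Z_\perp\|)$. Integrating first over $Z_\parallel$ gives
\[
\E\bigl[(1+\|Z_i\|)^21\{Y_i\in{\cal B}\}\bigr]\le Cr(1+\sigma_i^{-1}).
\]

The set ${\cal B}$ is at distance at least $c$ from every $v_k$. Call $i$ a hub if $a_i$ exceeds a small constant. If $i$ is not a hub, then by \eqref{near}, $Y_i\in{\cal B}$ forces $\sigma_i\|Z_i\|\ge c$. In that case $1+\|Y_i\|\le C\min\{\sigma_i,\sigma_i^2\}(1+\|Z_i\|)^2$, so node $i$ contributes at most $Cr\sigma_i/n$ to \eqref{margin}. For a hub, $1+\|Y_i\|\le C(1+\sigma_i)(1+\|Z_i\|)$, so it contributes at most $Cr(\sigma_i+\sigma_i^{-1})/n$. By \eqref{a},
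\[
\frac1n\sum_{i\text{ hub}}\sigma_i^{-2}\le\frac Cn\sum_ia_i^2\sigma_i^{-2}=\frac{Cm_1^2}{n\lambda^2}\le C\nu .
\]
Since $n^{-1}\sum_i\sigma_i^2=\nu$, Cauchy--Schwarz gives \eqref{margin}.
\end{proof}

We now compare the empirical centers with $x^*$. Rotation does not affect $k$-means, so let $\hat x$ be the centers of the points $O\hat r_i$. In each block of Step 3, replace $O\hat r_i$ by $Y_i\prec1$ using Theorem \ref{thm:gauss}, and apply Hoeffding's inequality after truncation. With \eqref{near}, this gives, on an overwhelming event,
\[
\frac1n\sum_i\|O\hat r_i-v_{\ell_i}\|^2\le C\nu_0,\qquad\frac1n\sum_i\min_k\|O\hat r_i-x_k\|^2-{\cal W}(x)\prec\eps^{1/5}.
\]
Each block average is a function of $A$ alone, so different blocks may use different couplings. A net makes the second bound uniform over bounded $x$. By Lemma \ref{lem:km}, $|\hat x-v|\le C\sqrt{\nu_0}$ for a suitable numbering. This numbering makes at most $C\nu_0n$ errors, so it is the best permutation. Since ${\cal W}(\hat x)-{\cal W}(x^*)\prec\eps^{1/5}$, Lemma \ref{lem:growth} gives
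\begin{equation}\label{centers}
|\hat x-x^*|\prec\eps^{1/10}.
\end{equation}

Call $i$ \emph{borderline} if $|g_{\ell_il}(Y_i)|\le\eps^{1/11}$ for some $l\ne\ell_i$, and let $\tilde p_i$ be the probability of this event. We claim that, for every $M$,
\begin{equation}\label{border}
\tilde p_i\le\eps^{1/12}p_i+O(n^{-M}).
\end{equation}
Indeed, $g_{\ell_il}(Y_i)\sim N(\mu,s^2)$ with $1/s\prec1$, and $p_i\ge\Phi(-\mu/s)$, where $\Phi$ is the standard normal distribution function. If $|\mu/s|>\log n$, the window has probability $O(n^{-M})$. Otherwise its probability is at most
\[
C\eps^{1/11}s^{-1}\Phi'(\mu/s)\le C\eps^{1/11}s^{-1}(\log n)\,\Phi(-\mu/s).
\]
This proves \eqref{border}.

Fix a set $S$ of $j$ nodes, with $j$ constant, and use the coupling for $S$. By \eqref{centers}, on an overwhelming event, a node $i\in S$ that is not borderline is misclustered exactly when $Y_i\notin{\cal V}_{\ell_i}$. A union bound over the nonempty sets of borderline nodes gives
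\[
\Bigl|\PP(\hat\pi_i\ne\pi_i\text{ for all }i\in S)-\prod_{i\in S}p_i\Bigr|\le\prod_{i\in S}(p_i+\tilde p_i)-\prod_{i\in S}p_i+O(n^{-M}).
\]
The case $j=1$ proves the formulas for $\PP(\hat\pi_i\ne\pi_i)$ and $\E[\Hamm]$.

Let ${\cal N}=n\Hamm$, and let ${\cal N}'$ be a sum of independent Bernoulli$(p_i)$ variables. Summing over $S$ shows that the $j$th factorial moments of ${\cal N}$ and ${\cal N}'$ differ by $o((n\bar p)^j)+o(1)$. If $n\bar p\to\infty$, Chebyshev's inequality gives ${\cal N}/(n\bar p)\to1$ in probability, and both $\PP({\cal N}=0)$ and $\PP({\cal N}'=0)$ tend to $0$. If $n\bar p$ is bounded, the $j$th factorial moments are at most $(n\bar p)^j+o(1)$, and Bonferroni's inequalities give $\PP({\cal N}=0)-\PP({\cal N}'=0)\to0$. Passing to subsequences covers the general case. \qed

\subsection{Proof of Corollary \ref{cor:sym}}
By Hoeffding's inequality and a union bound, $|n_k/n-1/K|$ and $\|F_k-F\|_\infty$ are $O(\sqrt{\log(n)/n})=O(\eps)$ with probability $1-O(n^{-5})$. Fix any sequence of such labels. Then $\|\theta^{(k)}\|^2=(m_2/K)(1+O_\prec(\eps))$, and \eqref{c1}--\eqref{c3} hold.

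We have $\Omega=b\theta\theta'+(1-b)\sum_k\theta^{(k)}\theta^{(k)\prime}$. Interlacing gives $\lambda_k=(1-b)(m_2/K)(1+O_\prec(\eps))$ for $k\ge2$. The logarithm of $z/\langle u(z)\rangle$ has slope at least $1$ in $\log z$. So $z_k=z(1+O_\prec(\eps))$, and Theorem \ref{thm:exact} applies with $\delta/2$. By \eqref{q}, $v_k=\bar v_k+O_\prec(\eps)$ for a regular simplex with $\bar v_k'\bar v_l=K1\{k=l\}-1$. By \eqref{det},
\[
Y_i-\bar Y_i\prec\eps,\qquad\bar Y_i=\frac{u_i(z)}{\omega(z)}\Bigl(\bar v_{\ell_i}+\frac{Z_i}{\sqrt{\gamma(z)\theta_i}}\Bigr).
\]

The communities have the same sizes and degree distributions up to $O(\eps)$. So each symmetry of the simplex changes ${\cal W}(x^*)$ by $O_\prec(\eps)$. By Lemma \ref{lem:growth}, it permutes the $x_k^*$ as it permutes the $\bar v_k$, up to $O_\prec(\eps^{1/2})$. Averaging over the symmetries gives $x_k^*=\alpha\bar v_k+O_\prec(\eps^{1/2})$, for some $\alpha\in[1/2,2]$ that does not depend on $k$.

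By \eqref{border}, replacing $(Y_i,x^*)$ by $(\bar Y_i,\alpha\bar v)$ changes $p_i$ by $o(p_i)+O(n^{-5})$. The center nearest to $\bar Y_i$ is the one that maximizes $\bar v_l'\bar Y_i$. The vector $(\bar v_l'Z_i)_l$ has the law of $\sqrt K(G_l-\bar G)_l$, where $\bar G$ is the mean of the $G_l$. The error probability is therefore $\Psi_K(\sqrt{K\gamma(z)\theta_i})$. The sequence of labels was arbitrary, so the estimate is uniform and can be averaged over the labels. \qed

\subsection{Proof of Corollary \ref{cor:hub}}
Take three communities of size $n/3$. Let $\theta_i=n^{-1/4}$, except for one hub in each community, which has $\theta_i=n^{-1/4}\log^2n$. Put
\[
w_2=\frac{(5,-4,-1)'}{\sqrt{42}},\qquad w_3=\frac{(1,2,-3)'}{\sqrt{14}},\qquad Q=\frac{3\sqrt{d_*}}{m_2}\bigl(\sqrt2\,w_2w_2'+\sqrt{1.02}\,w_3w_3'\bigr).
\]
Let $g$ be the diagonal of $Q$, and let $P={\bf 1}{\bf 1}'+Q-(g{\bf 1}'+{\bf 1}g')/2$. Then $P$ has unit diagonal, $P\to{\bf 1}{\bf 1}'$, $G=I$, and the compression of $P$ to ${\bf 1}^\perp$ is $Q$. First-order perturbation theory gives
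\[
\lambda_2^2\sim2d_*,\qquad\lambda_3^2\sim1.02\,d_*,\qquad v_k\to\sqrt3\,(w_2(k),w_3(k))'.
\]

For fixed $s\in(0,1)$ we have $\psi(s/\tmax)\sim d_*/s$. Hence $z_*^2\sim d_*$, $\langle u(z_k)\rangle\to1$ and $z_k\sim\lambda_k$. Conditions \eqref{c1}--\eqref{c3}, \eqref{weak} and \eqref{sep} hold with $\delta=0.005$. Also $\nu\asymp\log^{-2}n$ and $\min_iJ_i\asymp\log^2n$. So Theorem \ref{thm:exact} applies, with $x^*-v\to0$ and $\omega(z_k)\to1$.

An ordinary node has $\E Y_i=v_{\ell_i}+o(1)$ and variance $O(\log^{-2}n)$. So $p_i\le Ce^{-c\log^2n}$, and with probability tending to $1$ all ordinary nodes are clustered correctly. For a hub, $u_i(z_2)\to2$ and $u_i(z_3)\to51$. For the hub in ${\cal C}_1$, therefore, $Y_i\to\sqrt3\,(2w_2(1),51w_3(1))'$ in probability, and
\[
Y_i'(v_2-v_1)\to3\Bigl(-\frac{90}{42}+\frac{51}{14}\Bigr)=\frac92>0 .
\]
As $\|v_1\|^2$ and $\|v_2\|^2$ both tend to $2$, this hub has $p_i\to1$. \qed

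\end{document}
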